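# Compact convex sets without extreme points on Riemannian manifolds with unique geodesics

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge3$, a complete smooth Riemannian metric on $\mathbb R^n$ is constructed in which any two points are joined by exactly one geodesic and some compact convex body has no extreme point. The body is a regular sublevel set of a smooth convex function. Thus the Krein–Milman theorem and Bauer's maximum principle fail in this class of manifolds, and Hosseini's condition for a global maximum of a convex function cannot be restricted to the extreme points of the feasible set. In dimension at most two, the restriction is valid for every compact convex feasible set.

*Key words and phrases.* Riemannian manifolds, extreme points, convex maximization, conjugate points.

## 1. Introduction

Two classical facts guide the maximization of a convex function over a compact convex subset of $\mathbb R^n$. The maximum is attained at an extreme point [2], and global optimality can be recognized from first-order information on one level set [5, 13].

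Hosseini [6] carried the second fact over to complete Riemannian manifolds. Let $f:M\to\mathbb R$ be convex, let $C$ be closed and convex, and let $\bar x\in C$ satisfy $\inf_Cf<f(\bar x)$. By [6, Theorem 3.4], $\bar x$ maximizes $f$ on $C$ if and only if

$$\langle\xi,\exp_x^{-1}c\rangle\le0\quad\text{for all }x\in C\text{ with }f(x)=f(\bar x)\text{ and all }\xi\in\partial f(x)\tag{1}$$

holds for every $c\in C$. The argument uses uniqueness of geodesics and no curvature bound. As [6] points out, manifolds with unique geodesics form a larger class than Hadamard manifolds [4].

For compact $C$, the natural improvement is to require (1) only for extreme points $c$. On a Hadamard manifold this is legitimate. Indeed, a maximizer $c$ farthest from a fixed point is extreme, because squared distance is strictly convex. If $f(c)>f(\bar x)>f(y)$ with $y\in C$, then (1) fails where the segment from $y$ to $c$ crosses the level of $\bar x$.

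We show that this improvement holds on all complete $n$-dimensional manifolds with unique geodesics exactly when $n\le2$. For every $n\ge3$ we construct such a manifold and a smooth convex function $f$, with $\min f=0$, for which **the compact convex body $\{f\le1\}$ has no extreme point** (Theorem 3.4).

Several weaker or related phenomena are known. Kendall [7] showed that unique geodesics do not guarantee certain separating convex functions. Monod [10] showed that the Krein–Milman theorem fails for bounded complete CAT(0) spaces, where a counterexample cannot be compact. The closest results are those of Amar [1] and Lam [8], who recently constructed simple manifolds violating the convex foliation condition of [11], and hence having no strictly convex function. That conclusion also follows from our theorem, since a strictly convex function has its maximizers at extreme points. Removing all extreme points is a more rigid requirement, as the whole boundary must be covered by geodesic arcs. By contrast, for a generic metric in dimension at least three every smoothly bounded convex set is strictly convex [9]. To our knowledge, no compact example without extreme points was known in this setting.

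Our main tool is Theorem 3.1. It starts from a body whose boundary has a concave direction at every point, creases the boundary along a net of curves, and raises its second fundamental form until the boundary is convex and covered by geodesic arcs. To exclude conjugate points we use the familiar correspondence between concave–convex Hamiltonians and convex Lagrangians [12]. The last step attaches a strongly convex end, an idea found in [3, 4].

## 2. Preliminaries

All metrics are smooth, and inequalities between symmetric tensors refer to their quadratic forms. For an orthonormal pair $J,v$, the sectional curvature is $R(J,v,v,J)$. Unmarked norms of vectors in $\mathbb R^3$ are Euclidean.

A complete manifold has *unique geodesics* if any two points are joined by exactly one geodesic. Equivalently, it is simply connected and has no conjugate points. Its exponential maps are then diffeomorphisms, and a subset is convex if it contains the segment between any two of its points.

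**Definition 2.1** (Extreme point)**.** *A point of a convex set $C$ is extreme if it is not an inner point of a nonconstant geodesic segment in $C$. The set of these points is denoted by $\operatorname{ext}C$.*

Let $S$ be the boundary of a smooth compact domain $\{\rho\le0\}$, with outer unit normal $\nu$. Its second fundamental form $B$ is the restriction of $\operatorname{Hess}\rho/|d\rho|_g$ to $TS$. We call $S$ *strictly convex* if $B>0$. If $t$ is the signed distance from $S$, positive outside, then near $S$

$$g=dt^2+h_t,\qquad h_t=h_0+2tB+t^2E_t,\qquad\operatorname{Hess}t=\tfrac12\partial_th_t,\tag{2}$$

where

$$E_0(v,v)=|B(v,\cdot)|_g^2-R(\nu,v,v,\nu).\tag{3}$$

**Definition 2.2** (Ruled boundary)**.** *The boundary $S$ is ruled if $B\ge0$ and every point of $S$ is an inner point of a nonconstant geodesic arc $c$ of $(S,h_0)$ with $B(\dot c,\dot c)\equiv0$.*

A compact manifold is *simple* if it is simply connected, has strictly convex boundary and has no conjugate points. The following fact is standard; see [11, proof of Lemma 2.1].

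**Lemma 2.3.** *In a simple manifold any two points are joined by exactly one geodesic, which is minimizing. In particular, the lengths of geodesics are bounded.*

For a metric $g$ on an open subset of $\mathbb R^3$, write $A=g^{-1}$. Geodesics are generated by the Hamiltonian $H(q,p)=\frac12p^TA(q)p$. Vector subscripts denote Euclidean directional derivatives in $q$. We call $A$ *strictly concave* on a set if, for some $c>0$,

$$p^TA_{vv}p\le-c|v|^2|p|^2\tag{4}$$

there for all $v,p$.

**Lemma 2.4.** *(a) For a smooth function $u$, with $p=A^{-1}v$ and $\nabla u=A\,du$,*
$$\operatorname{Hess}u(v,v)=u_{vv}+du^TA_vp-\tfrac12p^TA_{\nabla u}p.$$

*(b) Along a geodesic $\gamma$, with $p=A^{-1}\dot\gamma$, the index form of a field $J$ vanishing at the endpoints is*
$$I(J)=\int\Big(|\dot J-A_Jp|_g^2-\tfrac12p^TA_{JJ}p\Big),$$
*where $\dot J$ is the coordinate derivative.*

*(c) Keep the 1-jet of a metric at a point fixed and add $\alpha\otimes\alpha\otimes E$ to its second derivative, where $\alpha$ is a covector and $E$ is symmetric. Then $R(J,v,v,J)$ changes by $-\frac12E(e,e)$, where $e=\alpha(J)v-\alpha(v)J$.*

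*Proof.* For (a), differentiate $u$ twice along Hamilton's equations. For (b), differentiate the energy $\frac12\int\dot q^TA(q)^{-1}\dot q$ twice along $q=\gamma+sJ$. Part (c) follows from $R_{1221}=\partial_1\partial_2g_{12}-\frac12\partial_1^2g_{22}-\frac12\partial_2^2g_{11}+\cdots$, where the omitted terms depend only on the 1-jet. $\square$

## 3. Main results

We begin with a general method for producing ruled boundaries.

**Theorem 3.1** (**Ruling a boundary**)**.** *Let $D\subset\mathbb R^3$ be a compact body with smooth boundary, convex in the Euclidean sense. Let $g$ be a metric near $D$ whose inverse is strictly concave. Suppose that the second fundamental form of $\partial D$ with respect to $g$ has a negative eigenvalue at every point.*

*Then there is a Riemannian 3-manifold without conjugate points, not necessarily complete, containing a smoothly embedded closed 3-ball $C$ with ruled boundary. Along $\partial C$, every plane containing the normal has negative sectional curvature.*

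*Proof.* Write $D=\{\rho\le0\}$, where $\rho$ is smooth and Euclidean convex and $d\rho\ne0$ on $S=\partial D$. One can take a convex function of the gauge of $D$ that is constant near the centre. We work in a fixed compact neighbourhood of $D$ on which (4) holds.

Near $S$ use coordinates $(y,\rho)$, with $y\in S$ constant along the $g$-gradient lines of $\rho$. Then $g=N^2d\rho^2+h_\rho$. Put $h=h_0$ and $B_0=\operatorname{Hess}_g\rho|_{TS}$.

*Step 1: a net of curves.* At a point of $S$ choose a unit vector $v$ with $B_0(v,v)<0$. Take Fermi coordinates $(a,b)$ for $h$, based on the geodesic orthogonal to $v$. The lines $b=\mathrm{const}$ are geodesics. At the origin $\partial_a=v$ and the Christoffel symbols vanish. Consider

$$Q=\{|b|\le\varepsilon^2-a^2\},\qquad u^\pm=\pm b+a^2-\varepsilon^2.$$

Let $\zeta\ge0$ be a cutoff equal to $1$ on $Q$ and supported in $\{|a|,|b|<2\varepsilon\}$. For small $\varepsilon$, we have $B_0(\partial_a,\partial_a)<0$ on $Q$. On $\{u^\pm=0\}\cap\operatorname{supp}\zeta$, the tangent vector $e=\partial_a\mp2a\partial_b$ satisfies

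$$B_0(e,e)<0,\qquad\operatorname{Hess}_hu^\pm(e,e)=2+O(\varepsilon)>0.\tag{5}$$

Cover $S$ by the interiors of finitely many such lenses $Q_j$, with second coordinates $b_j$. List the associated pairs $(u^\pm,\zeta)$ as $(u_i,\zeta_i)$, and set

$$\Gamma_i=\{u_i=0\}\cap\operatorname{supp}\zeta_i,\qquad\Gamma=\bigcup_i\Gamma_i,\qquad V_j=\operatorname{int}Q_j\setminus\bigcup_{k<j}Q_k.$$

The open sets $V_j$ are disjoint. Their boundaries, and the complement of their union, lie in $Z=\bigcup_j\partial Q_j$. Since $B_0$ is negative on the relevant kernels, we can fix $K>0$ such that

$$B_0<K\,db_j^2\ \text{ on }Q_j,\qquad B_0<K\,du_i^2\ \text{ on }\Gamma_i.\tag{6}$$

*Step 2: creasing.* For small $w>0$ define on $S$

$$\phi_w=K\sum_i\zeta_i\,w\sqrt{w^2+u_i^2}.$$

Its $C^1$, $C^2$ and $C^3$ norms are $O(w)$, $O(1)$ and $O(1/w)$, respectively. Outside any fixed neighbourhood of $\Gamma$, its $C^3$ norm is $O(w)$. Moreover,

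$$\operatorname{Hess}_h\phi_w=K\sum_i\zeta_i\,(1+u_i^2/w^2)^{-3/2}du_i^2+O(w).\tag{7}$$

Let $\iota_w(y)=(y,\phi_w(y))$ and

$$k_w=h-\iota_w^*g=h_0-h_{\phi_w}-N^2d\phi_w^2.$$

This tensor is $O(w)$ in $C^1$ and $O(1)$ in $C^2$. Away from $\Gamma$ it is $O(w)$ in $C^2$. Fix a compactly supported function $\psi$ equal to $1$ near $0$, and put

$$\rho_w=\rho-\psi(\rho/w^{1/3})\phi_w(y),\qquad g_w=g+\psi(\rho/w^{1/3})k_w,\qquad A^w=g_w^{-1}.$$

The preceding estimates give:

$(*)$ As $w\to0$, both $\rho_w-\rho$ and $A^w-A$ tend to zero in $C^1$, stay bounded in $C^2$, and tend to zero in $C^2$ outside every neighbourhood of $\Gamma$ in $\mathbb R^3$.

The set $C=\{\rho_w\le0\}$ is a smooth ball with boundary $\iota_w(S)$. By the choice of $k_w$, the map $\iota_w$ is an isometry from $(S,h)$ onto $\partial C$ with the metric induced by $g_w$. We use it to identify these surfaces.

Put $B_w=\iota_w^*\operatorname{Hess}_{g_w}\rho_w$. By $(*)$, we have $B_w=B_0-\operatorname{Hess}_h\phi_w+o(1)$ uniformly. For small $w$, (6) and (7) therefore give

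$$B_w<K\,db_j^2\ \text{ on }Q_j,\qquad B_w<0\ \text{ on }Z.$$

The part of $V_j$ where $B_w$ is not negative definite is thus compact. Choose $\theta_j\in C_c^\infty(V_j)$, with $0\le\theta_j\le1$, equal to $1$ on that part. Set

$$B^*=K\sum_j\theta_j\,db_j^2.$$

Then $B^*\ge0$, and $B^*-B_w$ is positive definite and bounded independently of $w$.

Every point of $S$ is an inner point of an $h$-geodesic arc on whose tangent vectors $B^*$ vanishes. In $V_j$, take a line $b_j=\mathrm{const}$. Near a point outside all the $V_j$, the form $B^*$ vanishes identically.

*Step 3: raising the second fundamental form.* Choose a smooth positive definite matrix field $P$, bounded independently of $w$, such that

$$\tfrac12|d\rho_w|_{g_w}^2\,p^TPp=(B^*-B_w)(v,v)\qquad(v\in T\partial C,\ p=g_wv).$$

To obtain it, extend the prescribed form orthogonally in the normal direction and patch it with the identity. Its derivatives may depend on $w$. For large $\lambda$, define on $W=\{\rho_w<1/\lambda\}$

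$$\hat A=A^w-\chi(\rho_w)P,\qquad\chi(s)=\frac{e^{\lambda s}-1}{\lambda},\qquad\hat g=\hat A^{-1}.$$

On $W$ we have $|\chi|\le2/\lambda$, $0<\chi'\le3$ and $\chi''=\lambda\chi'$.

On $\partial C$ we have $\chi=0$ and $\chi'=1$. The induced metric is still $h$, and Lemma 2.4(a) gives $\operatorname{Hess}_{\hat g}\rho_w|_{T\partial C}=B^*$. Hence $\partial C$ is ruled.

Along $\partial C$, the only part of the 2-jet of $\hat g$ depending on $\lambda$ is $\lambda\,d\rho_w\otimes d\rho_w\otimes g_wPg_w$. By Lemma 2.4(c), the planes containing the normal have negative curvature for large $\lambda$.

For unit vectors $v,p$, write $\pi=p^TPp$ and $a=d\rho_w(v)$. Then

$$(\chi(\rho_w)\pi)_{vv}=\chi'\big(\lambda\pi a^2+2a\pi_v+\pi(\rho_w)_{vv}\big)+\chi\pi_{vv}.$$

We have $\lambda\pi a^2+2a\pi_v\ge-\pi_v^2/(\lambda\pi)$ and $\rho_{vv}\ge0$. Consequently,

$$(\chi(\rho_w)\pi)_{vv}\ge-3\pi\,|(\rho_w-\rho)_{vv}|-O_w(1/\lambda).$$

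Choose $\lambda=\lambda(w)$ sufficiently large. By $(*)$, uniformly on $W$ as $w\to0$,

$$\hat A=A+o(1),\qquad\hat A_v=A_v-\chi'\,d\rho(v)P+o(1)|v|.\tag{8}$$

There is also a constant $L$ such that, for each neighbourhood $U$ of $\Gamma$ and all sufficiently small $w$,

$$p^T\hat A_{vv}p\le\big(-\tfrac c2+L\mathbf 1_U\big)|v|^2|p|^2\quad\text{on }W.\tag{9}$$

The constant $L$ depends on neither $U$ nor $w$.

*Step 4: geodesics spend little time near the net.* We claim that for each $\beta>0$ there is a neighbourhood $U$ of $\Gamma$ with the following property. For all small $w$, every unit speed $\hat g$-geodesic in $W$ of length at most $1$ spends time at most $\beta$ in $U$.

Otherwise there are $w_k\to0$ and such geodesics $\gamma_k$ spending more than $\beta$ in the $1/k$-neighbourhood of $\Gamma$. Reparametrize them affinely on $[0,1]$. By (8) they are bounded in $C^2$. A subsequence converges in $C^1$ to a $C^{1,1}$ curve $\gamma$ with nowhere vanishing velocity, and the second derivatives converge weak-$*$.

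The set $\gamma^{-1}(\Gamma)$ has measure at least $\beta$, so some $F=\gamma^{-1}(\Gamma_i)$ has positive measure. Extend $u_i$ to a smooth function $u$ that equals $u_i(y)$ near $\Gamma_i$. There $d\rho(\nabla u)=0$, and $\operatorname{Hess}_gu$ restricts to $\operatorname{Hess}_hu_i$ on $TS$.

Almost everywhere on $F$,

$$(\rho\circ\gamma)'=(u\circ\gamma)'=(u\circ\gamma)''=0.$$

At these times $d\rho$ annihilates both $\dot\gamma$ and $\nabla u$. Lemma 2.4(a), (8) and (5) then give

$$(u\circ\gamma_k)''\longrightarrow\operatorname{Hess}_hu_i(\dot\gamma,\dot\gamma)>0.$$

By bounded convergence, $\int_F(u\circ\gamma_k)''$ has a positive limit. By weak-$*$ convergence, its limit is zero. This proves the claim.

*Step 5: absence of conjugate points.* Lemma 2.4(b), (8) and (9) give, along every unit speed geodesic $\gamma$ in $W$,

$$I(J)\ge c_1\int\big(|J|^2+|\dot J|^2\big)-L_1\int_{\gamma^{-1}(U)}|J|^2,$$

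with $c_1,L_1>0$ independent of $U$ and $w$. Extend $J$ by zero. On each unit interval, $\sup|J|^2\le2\int(|J|^2+|\dot J|^2)$.

Fix $\beta<c_1/(2L_1)$, take $U$ from Step 4, and then take $w$ small. Summing over unit intervals gives $I(J)>0$ for every nonzero $J$ vanishing at the endpoints. Thus $(W,\hat g)$ has no conjugate points. $\square$

The hypotheses of Theorem 3.1 can be met with a polynomial Hamiltonian.

**Example 3.2.** Write $q=(z,x)\in\mathbb R^2\times\mathbb R$ and $p=(p',p_3)$. Put

$$r=|z|,\qquad\mu=1-|q|^2,\qquad\ell=z_1p_2-z_2p_1,\qquad\tau=(z\cdot p')\ell.$$

For a large parameter $\omega$, define

$$2H=p^TAp=\mu|p|^2-3xp_3(z\cdot p')+2\omega x\tau-8\omega^2x^2r^2|p'|^2.\tag{10}$$

Choose a smooth, even, compactly supported function $\kappa$ with

$$0\le\kappa(\sigma)\le\frac1{256(1+|\sigma|)},\qquad\int_{\mathbb R}\kappa=\pi.$$

This is possible because the upper bound is not integrable. Let $\varphi(\sigma)=\int_0^\sigma\kappa$. Consider the plane curve $(X(\sigma),Y(\sigma))$ that passes through the origin at $\sigma=0$ and has unit tangent $(\cos\varphi,-\sin\varphi)$. It ends in two downward half-lines $X=\pm X_0$ and bounds a closed convex region $\Pi$ below it. Set

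$$D=\{(z,x):(\omega^2x,\ \omega^2(r-\tfrac12))\in\Pi\}.$$

Since $\Pi$ is convex and stable under decreasing $Y$, the body $D$ is Euclidean convex. For large $\omega$, its boundary is smooth and consists of a rim and two flat discs in the planes $x=\pm X_0/\omega^2$. On $D$ we have $r\le\frac12$ and $A=\mu I+O(1/\omega)$, so $A>0$. We check the remaining hypotheses for large $\omega$.

*Strict concavity.* Differentiate (10) twice in the direction $v=(v',v_3)$. The first two terms contribute at most $(-2+\frac32)|v|^2|p|^2$.

For the last two terms, normalize $|p'|=1$ and put $s=\omega x$ and $b=\omega v_3$. We have $|\tau_{v'}|\le r|v'|$ and $|\tau_{v'v'}|\le|v'|^2$. Their contribution is therefore at most

$$(4+64|s|)\,r|b||v'|-16r^2b^2+2|s||v'|^2\le\Big(\frac{(4+64|s|)^2}{64}+2|s|\Big)|v'|^2.$$

On $D$ we have $s=O(1/\omega)$, so the last coefficient tends to $\frac14$. Hence (4) holds near $D$.

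*The flat discs.* On the upper disc choose $|p'|=1$ with $\tau=r^2/2$. Choose $p_3$ so that

$$\dot x=\mu p_3-\tfrac32x(z\cdot p')=0.$$

Then $p_3=O(xr)$. With constants independent of $\omega$ and $r$, Hamilton's equations give

$$\dot z=\mu p'+O(r^2),\quad\dot p'=O(r),\quad\dot\mu=O(r),\quad\dot p_3=x-\omega\tau+O(r^2).$$

It follows that

$$\ddot x=\dot\mu p_3+\mu\dot p_3-\tfrac32x(\dot z\cdot p'+z\cdot\dot p')=-\tfrac12\mu(x+\omega r^2)+O(r^2)<0.$$

This gives a negative direction at every point of the disc, including its centre. The isometry $(z_1,z_2,x)\mapsto(z_1,-z_2,-x)$ handles the lower disc.

*The rim.* The angular momentum $\ell$ is conserved. Fix $\ell=1$, so that $|p'|^2=p_r^2+r^{-2}$ and $\tau=rp_r$. Substitute

$$x=X/\omega^2,\qquad r=\tfrac12+Y/\omega^2,\qquad p_3=P/\omega,\qquad p_r=Q/\omega,$$

and multiply the time variable by $\omega$. The new Hamiltonian is $\omega^2(H-\frac32)$. It converges in $C^2$ on compact sets to

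$$\tfrac38(P^2+Q^2)+\tfrac12XQ-4X^2-8Y.$$

The limiting equations are

$$X''=-\tfrac12Y'+\tfrac{25}4X,\qquad Y''=\tfrac12X'+6.$$

Let $d$ be the Euclidean signed distance from $\partial\Pi$, positive outside. Start at $(X(\sigma),Y(\sigma))$ with velocity $u(\cos\varphi,-\sin\varphi)$, where $u=-16(1+|\sigma|)$. Then $d'=0$. Since $|X(\sigma)|\le|\sigma|$,

$$d''=\kappa u^2+\tfrac12u+\tfrac{25}4X\sin\varphi+6\cos\varphi\le\big(1-8+\tfrac{25}4\big)(1+|\sigma|)<0.$$

The rim corresponds to a fixed compact range of $\sigma$, so this inequality persists for large $\omega$. As $d$ is a local defining function for $D$, every point of the rim has a negative direction.

Next we replace the single ruled surface by a family of parallel ones. This will allow a convex function to be nonconstant on the body.

**Theorem 3.3** (**A ruled collar**)**.** *There are $\eta>0$ and a simple 3-ball $\Sigma$ with a collar $S\times[-\eta,5\eta]$, where $\partial\Sigma=S\times\{5\eta\}$, on which the metric is $dt^2+h_t^\eta$ and:*

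*(a) $\partial_th_t^\eta\ge0$, with strict inequality for $t\ge3\eta$;*

*(b) for $|t|<\eta$, every point of $S\times\{t\}$ is an inner point of a geodesic arc of $\Sigma$ lying in that surface.*

*Proof.* Apply Theorem 3.1 to Example 3.2. Denote the resulting metric by $g$, and use (2) at $S=\partial C$. By (3), $E_0>0$. Thus the surfaces $t=t_0$ are strictly convex for small $t_0>0$, and the balls they bound are simple. In particular, geodesics in $C$ have bounded length.

Choose a smooth even convex function $e$ that vanishes on $[-1,1]$ and equals $s^2$ for $|s|\ge3$. Put $e_\eta(t)=\eta^2e(t/\eta)$. Let $g_\eta$ be obtained from $g$ by replacing $h_t$ with

$$h_t^\eta=h_0+2tB+e_\eta(t)E_t,$$

and let $\Sigma$ be the ball bounded by $t=5\eta$.

For $t\ge0$, convexity gives $0\le e_\eta\le te_\eta'$. Hence $\partial_th_t^\eta\ge2B+e_\eta'(E_0-O(t))$. For $|t|\le\eta$, this derivative equals $2B$. This proves (a) for small $\eta$.

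Let $c$ be an arc from Definition 2.2. The nonnegative function $v\mapsto B(v,v)$ on $TS$ vanishes along $\dot c$, so its differential vanishes there too. For constant $t$, the curve $(c,t)$ therefore solves the Euler–Lagrange equations of $dt^2+h_0+2tB$. This proves (b).

It remains to exclude conjugate points. As $\eta\to0$, the metrics $g_\eta$ converge to $g$ in $C^1$, and their second derivatives differ from those of $g$ by

$$(e''(t/\eta)-2)\,dt\otimes dt\otimes E_0+o(1).\tag{11}$$

In particular, their curvatures are bounded.

Suppose that, for a sequence $\eta\to0$, there are unit speed geodesics in $(\Sigma,g_\eta)$ with conjugate endpoints. The curvature bound keeps their lengths away from zero. Their lengths are also bounded above, since limits are $g$-geodesics in $C$. Pass to a limit $\gamma:[0,T]\to C$ with $T>0$.

In parallel frames, a subsequence of the Jacobi operators converges weak-$*$ to a bounded symmetric operator $\mathcal R_*$. Normalize the Jacobi fields by $|J'(0)|=1$. Their limit is a nonzero solution of

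$$J''+\mathcal R_*J=0,\qquad J(0)=J(T)=0.\tag{12}$$

Let $\mathcal R$ be the Jacobi operator of $g$ along $\gamma$. If $\gamma((0,T))\subset\operatorname{int}C$, then $\mathcal R_*=\mathcal R$, which is impossible.

Otherwise $\gamma$ touches $S$ at an inner time. By (2), the function $u=-t\circ\gamma\ge0$ satisfies $u''\le\mathrm{const}\cdot u$ near $S$. It vanishes with its derivative at the touching time, so Gronwall's inequality shows that $\gamma$ lies in $S$.

Now $B(\dot\gamma,\dot\gamma)=0$, and hence $B(\dot\gamma,\cdot)=0$. Thus $\nu$ is parallel along $\gamma$. For tangent $v$, we have $(\nabla_{\dot\gamma}B)(v,\dot\gamma)=0$, and $(\nabla_vB)(\dot\gamma,\dot\gamma)=0$ because $B\ge0$. The Codazzi equation and (3) give

$$\mathcal R\nu=-E_0(\dot\gamma,\dot\gamma)\nu.$$

By (11) and Lemma 2.4(c), the approximating Jacobi operators are

$$\mathcal R+\big(1-\tfrac12e''\big)E_0(\dot\gamma,\dot\gamma)\,\nu\otimes\nu+o(1).$$

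Since $e''\ge0$, the operator $\mathcal R_*$ agrees with $\mathcal R$ on $\nu^\perp$ and acts on $\nu$ by a nonpositive scalar. The $\nu$-component of the solution in (12) must vanish. The remaining component is a Jacobi field of $g$ vanishing at both endpoints, so it vanishes too. This contradiction shows that $\Sigma$ is simple for small $\eta$. $\square$

**Theorem 3.4** (**A compact convex body without extreme points**)**.** *For every $n\ge3$ there are a complete smooth Riemannian manifold $M$ with unique geodesics, diffeomorphic to $\mathbb R^n$, and a smooth convex function $f:M\to\mathbb R$ with compact sublevel sets and $\min f=0$, such that*

$$\operatorname{ext}\{f\le c\}=\emptyset\qquad\text{for every }c\in[0,1].$$

*In particular, $\{f\le1\}$ is a compact convex body with smooth boundary and no extreme point.*

*Proof.* First let $n=3$, and take $(\Sigma,g)$ from Theorem 3.3. Let $K>0$ bound the absolute values of its sectional curvatures. There is $c_0>0$ such that

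$$I(J)\ge c_0\sup|J|_g^2\tag{13}$$

along every unit speed geodesic of $\Sigma$, for normal fields vanishing at the endpoints. Indeed, by Lemma 2.3 the geodesics parametrized on $[0,1]$, including the constant ones, form a compact family. Their index forms are coercive on $H_0^1$ and vary continuously. Rescaling to unit speed gives (13), since lengths are bounded.

Let $M$ be the open ball bounded by $t=4\eta$. Near this surface, $u=\exp(t)-\exp(4\eta)$ satisfies $\operatorname{Hess}u\ge c_1g$ for some $c_1>0$. Choose a smooth convex function $\Phi$ vanishing on $(-\infty,-1]$, with $\Phi(0)=1$. For small $\varepsilon>0$, put

$$m=1-\Phi(u/\varepsilon)\quad\text{on }\mathcal U=\{-\varepsilon<u<0\},$$

and put $m=1$ on the rest of $M$. The metric $\hat g=m^{-2}g$ is complete, because $m$ is positive and at most a constant times the $g$-distance to $\partial M$.

Parametrize a $\hat g$-geodesic segment $\gamma$ so that $|\dot\gamma|_g=1/m$. It satisfies $\nabla_{\dot\gamma}\dot\gamma=\frac12\nabla m^{-2}$, with all operators taken with respect to $g$. In $\mathcal U$, therefore, $(u\circ\gamma)''\ge c_1$. So $\gamma$ lies in $\mathcal U$ only during an initial and a final interval, each of length at most $\sqrt{8\varepsilon/c_1}$.

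For a normal field $J$ vanishing at the endpoints, the second variation of $\hat g$-length is

$$\int\Big(|\nabla_{\dot\gamma}^\perp J|_g^2-R(J,\dot\gamma,\dot\gamma,J)-m^{-3}\operatorname{Hess}m(J,J)\Big).\tag{14}$$

To check this, expand $\int m^{-1}ds$ along $\exp_\gamma(aJ)$, where $ds$ is $g$-arclength. The first derivative of the length element is $m^{-1}dm(J)\,ds$. The resulting cross term cancels the term $2m^{-3}dm(J)^2$ in $\operatorname{Hess}(m^{-1})(J,J)$. Changing to our parameter gives (14).

In a parallel normal frame, write (14) as $\int(|\dot J|^2-\langle VJ,J\rangle)$. Since $\Phi'\ge\Phi$ on $[-1,0]$, in $\mathcal U$ we have

$$V\le Km^{-2}-\frac{c_1}{\varepsilon}m^{-3}(1-m)\le K,$$

provided $c_1/\varepsilon\ge2K$.

Compare $V$ with the Jacobi operator $V_0$ of the unit speed $g$-geodesic, on the same parameter interval, that agrees with $\gamma$ outside $\mathcal U$. If $\gamma$ lies wholly in $\mathcal U$, use any unit speed $g$-geodesic with the same starting point. For small $\varepsilon$, this comparison geodesic stays in $\Sigma$. With matching frames, $V\le V_0+2K\mathbf 1_{\gamma^{-1}(\mathcal U)}$. By (13), the expression (14) is at least

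$$\big(c_0-4K\sqrt{8\varepsilon/c_1}\big)\sup|J|_g^2.$$

For small $\varepsilon$ this is positive whenever $J\ne0$. Thus $(M,\hat g)$ has no conjugate points, and hence has unique geodesics.

On $-\eta<t<4\eta$, the function $m$ depends only on $t$ and is nonincreasing. With $\hat t=\int_0^tm^{-1}$, we have

$$\hat g=d\hat t^2+m^{-2}h_t^\eta.$$

The forms $m^{-2}h_t^\eta$ are nondecreasing, so $\hat t$ is convex. Also, $\hat t\to\infty$ as $t\to4\eta$. Choose a smooth convex function $\Psi$ vanishing exactly on $(-\infty,-\eta/2]$, with $\Psi(0)=1$. Let $f=\Psi(\hat t)$, extended by zero to the inner part of $M$.

The function $f$ is smooth and convex, and has compact sublevel sets. For $0\le c\le1$, the boundary of $\{f\le c\}$ is a surface $t=t_c$ with $-\eta/2\le t_c\le0$. There $\hat g=g$, so Theorem 3.3(b) shows that no boundary point is extreme. Interior points are not extreme either.

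For $n>3$, take the Riemannian product $M\times\mathbb R^{n-3}$ and the function $F(q,y)=f(q)+|y|^2$. If $F(q,y)\le c\le1$, then

$$(q,y)\in\{f\le f(q)\}\times\{y\}\subset\{F\le c\}.$$

The set in the middle has no extreme point, so $(q,y)$ is not extreme. Finally, every value above the minimum of a smooth convex function is regular. $\square$

The following lemma shows that the dimension cannot be lowered.

**Lemma 3.5.** *Let $M$ be complete with unique geodesics and $\dim M\le2$. Let $C\subset M$ be nonempty, compact and convex. Then $\operatorname{ext}C\ne\emptyset$. Moreover, let $x\in C$ and $\xi\in T_xM$. If $\langle\xi,\exp_x^{-1}c\rangle\le0$ for all $c\in\operatorname{ext}C$, then the same holds for all $c\in C$.*

*Proof.* Only the case where $\dim M=2$ and $C$ has more than one point needs an argument. Suppose that $\langle\xi,\exp_x^{-1}c_0\rangle>0$ for some $c_0\in C$. It suffices to find an extreme point with the same property.

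Let $L$ be the complete geodesic through $x$ orthogonal to $\xi$, and choose $o\in L\setminus C$. Use polar coordinates about $o$, with metric $dr^2+G^2d\theta^2$ and with $\theta=0$ on the ray through $x$. The opposite ray misses $C$ by convexity, so $\theta\in(-\pi,\pi)$ is smooth near $C$.

The two components of $M\setminus L$ are distinguished both by the sign of $\theta$ and by the sign of $\langle\xi,\exp_x^{-1}(\cdot)\rangle$. Orient $\theta$ so that these signs agree.

Fix $N>2\max_C|G_r/G|$ and put $u=\theta+\varepsilon e^{Nr}$. At a point of $C$ where a nonconstant geodesic has $\dot u=0$, we may normalize $\dot r=1$. Then $\dot\theta=-\varepsilon Ne^{Nr}$, and the geodesic equations give

$$\ddot u=\varepsilon Ne^{Nr}\big(N+2G_r/G\big)+O(\varepsilon^2)>0$$

for small $\varepsilon$, uniformly on $C$. Every maximizer of $u$ on $C$ is therefore extreme. Since $\theta(c_0)>0$, such a maximizer has $\theta>0$ when $\varepsilon$ is small. $\square$

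**Corollary 3.6** (**Range of the extreme point test**)**.** *The following statement holds if and only if $n\le2$.*

*Let $M$ be a complete $n$-dimensional manifold with unique geodesics, $C\subset M$ a compact convex set, and $f:M\to\mathbb R$ a convex function. A point $\bar x\in C$ with $\inf_Cf<f(\bar x)$ maximizes $f$ on $C$ exactly when (1) holds for every $c\in\operatorname{ext}C$.*

*Proof.* For $n\le2$, combine Lemma 3.5 with [6, Theorem 3.4], stated in the introduction. For $n\ge3$, take $M$ and $f$ from Theorem 3.4 and let $C=\{f\le1\}$. Every $\bar x$ with $0<f(\bar x)<1$ satisfies $\inf_Cf<f(\bar x)$ and passes the test, because $\operatorname{ext}C$ is empty. None of these points is a maximizer. $\square$
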